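# Learning Noisy-Or Bayesian Networks at Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the unsupervised learning of bipartite noisy-or networks whose top layer is hidden. The algorithm of Halpern & Sontag (2013) follows a schedule of learning and subtraction steps, and its sample complexity is exponential in the depth of that schedule. We remove the dependence on depth for smoothed parameters. If the failure probabilities are randomly perturbed by any fixed amount, then every structure with a valid schedule can be learned with polynomial time and samples, whatever its depth and degrees. For quartet-learnable networks, the structure can be learned as well. For unperturbed parameters, we reduce the cost of a level of depth from $\alpha^{-20}$ to $\alpha^{-4}$, where $\alpha$ is the strength of the weakest edge, and prove that the exponent 4 is optimal. Hence the perturbation in the first result cannot be omitted.

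## 1 Introduction

We consider the task of recovering a two-layer noisy-or network from samples of its bottom layer. The standard example is the QMR-DT model (Shwe *et al.*, 1991), in which hidden diseases cause observed symptoms.

Halpern & Sontag (2013) showed how to do this without inference. They find three symptoms that are correlated through only one disease, solve for its parameters, and subtract its influence, which exposes further triplets. Each subtraction passes its errors to the next. Their main theorem therefore has the number of successive subtractions, the *depth*, in the exponent, and it is stated for constant depth. In general the depth can grow linearly with the size of the network.

We give an algorithm whose guarantee does not involve the depth. An adversary chooses the structure, the priors and the leak probabilities, and only the failure probabilities are perturbed. A symptom may have any number of parents, and a disease may have as few as three children.

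After each new disease is learned, our algorithm refits all the diseases found so far with one linear program. Its error is then governed by a condition number of the moment equations. Most of our work goes into showing that this number is polynomial. A perturbed disease can usually be separated from those earlier diseases whose errors are largest, and a counting argument shows that the remaining errors cannot build up.

We also treat arbitrary parameters, in the original setting of Halpern & Sontag. There we remove the smallest prior, the smallest negative moment and the confidence level from the base of the exponential. We then construct networks on which every estimator needs exponentially many samples in the depth.

## 2 Background

There are $n$ independent hidden diseases with priors $p_i$, and $m$ observed symptoms. Disease $i$ has a set $C_i$ of $s_i$ children. When present, it fails to activate symptom $j$ with probability $f_{i,j}$, where $f_{i,j}<1$ exactly when $j\in C_i$. The leak fails to activate $j$ with probability $f_{0,j}$. We write
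$$r_i=\frac{p_i}{1-p_i},\qquad w_{i,j}=1-f_{i,j},\qquad f_{i,T}=\prod_{j\in T}f_{i,j},\qquad \theta_i=\big(r_i,(f_{i,j})_{j\in C_i}\big).$$

The probability that all symptoms in $T$ are absent is the negative moment
$$\bar M_T=f_{0,T}\prod_{i=1}^n(1-p_i+p_if_{i,T}).$$
Let $\bar M_{\min}=\min_j\bar M_{\{j\}}$. Let $p_{\min},p_{\max}$ be the extreme priors, and $f_{\min},f_{\max}$ the extreme failure probabilities on edges.

For $|S|\ge2$, define the *interaction* $\kappa_S=\sum_{T\subseteq S}(-1)^{|T|}\log\bar M_T$. The leaks cancel, leaving
$$\kappa_S=\sum_i\kappa_S(\theta_i),\qquad \kappa_S(r,f)=\sum_{T\subseteq S}(-1)^{|T|}\log(1+rf_T).\tag{1}$$
The term $\kappa_S(\theta_i)$ is zero unless $S\subseteq C_i$.

Since $1-p+pxy\ge(1-p+px)(1-p+py)$ on $[0,1]^3$, we have $\bar M_T\ge\bar M_{\min}^{|T|}$. By the multiplicative Chernoff bound, for fixed $\ell$ and $\eta\le1$,
$$N=O\big(\bar M_{\min}^{-\ell}\,\eta^{-2}\log(m/\delta)\big)\tag{2}$$
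samples estimate all log-moments and interactions of order at most $\ell$ to within $\eta$, with probability $1-\delta$.

Following Halpern & Sontag, a set of children of $i$ is *singly-coupled* by $i$ if no other disease has two children in it. A *valid schedule* learns each edge from a triplet containing it. The triplet must be singly-coupled after subtracting diseases whose parameters on it were learned earlier. A step without subtractions has depth 0. Any other step has depth one more than the deepest parameter it subtracts. We need only a weaker property.

**Definition 1.** *A numbering of the diseases is an* elimination order *if there are triplets $B_i\subseteq C_i$ with $|B_i\cap C_k|\le1$ for all $k>i$.*

A valid schedule gives such an order: number the diseases by their first learning steps. An order can be found greedily when one exists, because deleting a disease preserves the singly-coupled sets of the others. No pair of symptoms lies in two of the triplets $B_i$, so $n\le m^2$.

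**Definition 2.** *Let $0<\rho\le1/2$. A network is* $\rho$-smoothed *if its structure, leaks and priors $0<p_i\le1-\rho$ are fixed, and the failure probabilities on its edges are independent, each with a density on $[0,1-\rho]$ bounded by $1/\rho$.*

For example, an adversary may choose an interval of length $\rho$ for each edge, and $f_{i,j}$ is drawn uniformly from it. Throughout, $O(\cdot)$ hides constants that depend only on $\rho$. Unmarked norms and distances are in the maximum norm.

### 2.1 Related Work

Let $K$ be the maximal in-degree and $\alpha=1-f_{\max}$. With the mixture-learning bound used there, Theorem 2 of Halpern & Sontag (2013) pays at least $K^2\alpha^{-20}p_{\min}^{-4}\bar M_{\min}^{-28}$ for each level of depth. Jernite *et al.* (2013) learn the structure too, when the network is *quartet-learnable*, meaning that Definition 1 holds with sets of size four. They assume a quantitative rank condition, and their error also grows exponentially with the depth. The idea of learning further edges by conditioning on an absent symptom is theirs.

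The algorithm of Kearns & Mansour (1998) is exponential in the in-degree. Arora *et al.* (2017) apply tensor decomposition to interactions of orders two and three. They handle dense random networks with small priors, up to a systematic error that does not vanish with more data. We borrow their power-series view of the log-moments. Gordon *et al.* (2023) and Lin & Xu (2026) study identifiability in related models.

Smoothed analysis is due to Spielman & Teng (2004), and the bounded-density formulation to Beier & Vöcking (2004). Lemma 4 is in the spirit of the bounds of Bhaskara *et al.* (2014) on the distance from a perturbed product vector to a subspace. The use of fractional moments to control an inverse matrix comes from Aizenman & Molchanov (1993).

## 3 Parameter Learning at Arbitrary Depth

Algorithm 1 uses moments of order at most $\ell$, a constant defined by
$$s_*=10^{41},\quad \Lambda=44/\rho,\quad \beta=\Lambda^{-4}/2,\quad t_0=\min\{t\in\mathbb N:(1-\rho)^t\le\rho\beta\},\quad \ell=s_*+t_0 .$$
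We have not optimized these values. Let $\Omega$ be the box in which all $r_i\in[0,1/\rho]$ and all $f_{i,j}\in[0,1]$.

---
**Algorithm 1** Subtract and Refit

Inputs: a structure, $\rho$, and $N$ samples. Outputs: estimates of all parameters.

1. Find an elimination order, and form the estimates $\hat\kappa_S$ for $2\le|S|\le\ell$.
2. For $i=1,\dots,n$:
   - Form the adjusted interactions $\hat\kappa_S-\sum_{k<i}\kappa_S(\hat\theta_k)$.
   - Compute from them a first estimate $\tilde\theta_i$, clipped to $\Omega$ (Section 3.1).
   - Refit $(\hat\theta_1,\dots,\hat\theta_{i-1},\tilde\theta_i)$ to obtain new estimates $\hat\theta_1,\dots,\hat\theta_i$ (Section 3.2).
3. Estimate the leaks from $f_{0,j}=\bar M_{\{j\}}/\prod_i(1-p_iw_{i,j})$.
---

### 3.1 Learning One Disease

If $|S\cap B_i|\ge2$, no later disease contributes to $\kappa_S$, so the adjusted interaction estimates $\kappa_S(\theta_i)$. In this subsection we drop the index $i$, write $\kappa_S$ for this single term, and let $B=\{a,b,c\}$.

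We use a closed form of the classical decomposition of a $2\times2\times2$ tensor (ten Berge, 1991). Put
$$u_{ab}=\exp(\kappa_{ab})-1,\qquad u_{abc}=1+u_{ab}+u_{ac}+u_{bc}-\exp(\kappa_{ab}+\kappa_{ac}+\kappa_{bc}-\kappa_{abc}).$$
Let $D$ be the state of the disease, $v=p(1-p)$, and $g_j=w_j/(1-pw_j)$. Then $f_j^D/\mathbb E f_j^D=1-g_j(D-p)$. Taking expectations of products gives
$$u_{ab}=vg_ag_b,\qquad u_{abc}=v(1-2p)g_ag_bg_c.$$
Hence $H=(u_{abc}^2+4u_{ab}u_{ac}u_{bc})^{1/2}$ equals $vg_ag_bg_c$, and
$$p=\frac12\Big(1-\frac{u_{abc}}H\Big),\qquad g_a=\frac H{u_{bc}},\qquad w_a=\frac{g_a}{1+pg_a}.\tag{3}$$

**Lemma 1.** *There is a constant $A_0(\rho)$ with the following property. Suppose that $0<p\le1-\rho$, the four interactions have error at most $\eta$, and $\xi=A_0\eta/(pw_aw_bw_c)\le1$. Then Eq. 3 gives $p,r,w_a,w_b,w_c$ with relative error at most $\xi$.*

*Proof.* We have $w_j\le g_j\le1/\rho$ and $v\ge\rho p$. All the $u$'s are $O(1)$ and have absolute error $O(\eta)$. Let $\zeta=\eta/(pw_aw_bw_c)$, which is small if $A_0$ is large. The pair terms have relative error $O(\zeta)$, and $u_{abc}$ has absolute error $O(\zeta H)$.

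Now $H$ is the Euclidean length of $(u_{abc},2\sqrt{u_{ab}u_{ac}u_{bc}})$. So $H$ and the $g_j$ have relative error $O(\zeta)$, and $p$ has absolute error $O(\zeta)$. Thus $1-p$ has relative error $O(\zeta)$. The estimates satisfy $\hat p(1-\hat p)=\hat u_{ab}\hat u_{ac}\hat u_{bc}/\hat H^2$ identically, so $p$ also has relative error $O(\zeta)$. The claims for $r$ and $w_j$ follow. ∎

For $j\notin B$ and $S\subseteq B$, Eq. 1 gives
$$\kappa_S(r,f)-\kappa_{S\cup\{j\}}(r,f)=\kappa_S(rf_j,f).\tag{4}$$
Applying Eq. 3 to these differences yields $rf_j$, and hence $f_j$. The prior with odds $rf_j$ lies between $pf_j$ and $p$.

### 3.2 Refitting

The equations assigned to disease $i$ are indexed by
$$\mathcal E_i=\{S\subseteq C_i:\ |S\cap B_i|\ge2,\ |S|\le\ell\}.$$
The interactions indexed by $\mathcal E_1\cup\dots\cup\mathcal E_i$ depend only on $\theta_1,\dots,\theta_i$. Call this map $\Psi_i$, and its Jacobian $\Psi_i'$. Given the current estimates $\tilde\theta$, the refit is a Gauss–Newton step in the maximum norm, which is a linear program:
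$$\hat\theta\in\arg\min_{x\in\Omega}\big\|\Psi_i(\tilde\theta)+\Psi_i'(\tilde\theta)(x-\tilde\theta)-\hat\kappa\big\|.\tag{5}$$

**Definition 3.** *The* condition number $\Xi$ *is the least number, at least 1, such that $\|h\|\le\Xi\|\Psi_i'(\theta)h\|$ for all $i$ and $h$, where $\theta$ is the true parameter vector.*

**Lemma 2.** *There is a constant $A_1(\rho)$ with the following property. Suppose that $p_{\max},f_{\max}\le1-\rho$ and that the $\hat\kappa_S$ have error at most $\eta$, where $0<\eta\le(p_{\min}f_{\min})^2/(A_1n^3\Xi^2)$. Then $\|\hat\theta-\theta\|\le8\Xi\eta$ after every round.*

*Proof.* On $\Omega$, each $\kappa_S(\theta_k)$ depends on at most $\ell+1$ variables and has first and second derivatives $O(1)$. By induction, the adjusted interactions in round $i$ have error $O(n\Xi\eta)$. Lemma 1 then gives
$$\zeta:=\|\tilde\theta-\theta\|=O\big(n\Xi\eta/(p_{\min}f_{\min})\big).$$
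For large $A_1$, the objective in Eq. 5 at $x=\theta$ is at most $\eta+O(n\zeta^2)\le2\eta$. Hence $\|\Psi_i'(\tilde\theta)(\hat\theta-\theta)\|\le4\eta$. Replacing $\Psi_i'(\tilde\theta)$ by $\Psi_i'(\theta)$ gives
$$\|\hat\theta-\theta\|\le4\Xi\eta+O(\Xi n\zeta)\|\hat\theta-\theta\|.$$
The last coefficient is at most $1/2$ for large $A_1$. ∎

### 3.3 Extension to Unknown Structure

Suppose that the structure is unknown, and that we are given $\rho$, a confidence parameter $\gamma$ and a lower bound $p_{\min}$ on the priors. Set
$$\mu_1=\rho^3p_{\min},\qquad \mu_2=p_{\min}^2\big(\gamma\rho^2/(100m^6)\big)^8.$$
In each round, compute every $\hat u_{ab}$ from the adjusted pair interactions. A quartet $\{a,b,a',b'\}$ *passes* if its six values $\hat u$ exceed $\mu_1/2$ and the three products $\hat u_{ab}\hat u_{a'b'}$, $\hat u_{aa'}\hat u_{bb'}$, $\hat u_{ab'}\hat u_{a'b}$ are within $\mu_2/2$ of each other.

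If no quartet passes, go to step 3. Otherwise let $B_i$ be the first three symptoms of the lexicographically first passing quartet. Estimate $f_{i,j}$ for every symptom $j$ as in Section 3.1, put $j$ in $C_i$ if the estimate is below $1-\rho/2$, and refit.

### 3.4 Theoretical Properties

**Conditioning.** The following bound is proved in Section 4.

**Proposition 1.** *Fix an elimination order of a $\rho$-smoothed network. For $\gamma\in(0,1)$, with probability at least $1-\gamma$ we have $\Xi\le(m/\gamma)^{O(1)}/p_{\min}$.*

**Sample and computational complexity.** Our main result follows from it.

**Theorem 1.** *For every $\rho$ there is a constant $\omega$ such that the following holds for all $\gamma,\epsilon,\delta\in(0,1)$. Consider a $\rho$-smoothed network whose known structure has a valid schedule of any depth, or more generally an elimination order. With probability at least $1-\gamma$ over the failure probabilities,*
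$$N=\Big(\frac{m}{\gamma\,p_{\min}\bar M_{\min}}\Big)^{\omega}\,\epsilon^{-2}\log\frac2\delta$$
*samples suffice for Algorithm 1 to estimate every prior, failure probability and leak to within $\epsilon$, with probability at least $1-\delta$. The running time is polynomial in $N$.*

*Proof.* Except with probability $2\gamma/3$, we have both $f_{\min}\ge\gamma\rho/(3nm)$, by a union bound, and $\Xi\le(m/\gamma)^{O(1)}/p_{\min}$. Lemma 2 therefore applies with $\eta=\epsilon(\gamma p_{\min}/m)^{O(1)}$. Each factor $1-p_iw_{i,j}$ is at least $\rho$, so the leaks have error $O(n\Xi\eta)$. With a large enough exponent in $\eta$, all errors are below $\epsilon$, and Eq. 2 gives $N$.

The algorithm computes $O(m^\ell)$ statistics and solves $n$ linear programs of polynomial size. Rounding to polynomially many bits adds errors negligible beside $\eta$. ∎

**Structure learning.** Here and in Section 4 we use an elementary small-ball bound.

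**Lemma 3.** *Let $q$ be multilinear in $k$ independent $[0,1]$-valued variables with densities at most $b$. If some coefficient of $q$ has absolute value at least 1, then $\Pr(|q|<t^k)\le4kbt$ for $0<t\le1/2$.*

*Proof.* The case $k=0$ is trivial. Write $q=x_1q'+q''$. By induction, $\max(|q'|,|q''|)\ge t^{k-1}$ except with probability $4(k-1)bt$. Suppose this holds. If $|q'|\ge t^{k-1}/2$, then $|q|<t^k$ confines $x_1$ to an interval of length $4t$. Otherwise $|q|\ge t^{k-1}/2\ge t^k$. ∎

**Theorem 2.** *For $\rho$-smoothed quartet-learnable networks, the algorithm of Section 3.3 has the guarantee of Theorem 1. It also recovers $n$ and the structure exactly, up to relabeling the diseases.*

*Proof.* Consider the ideal run, in which exactly the quartets singly-coupled among the remaining diseases pass. It depends only on the structure, removes every disease, and defines an elimination order. Fix one of its rounds, with remaining set $R$. The exact adjusted values satisfy
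$$1+u_{ab}=\prod_{i\in R}(1+x_{i,a}x_{i,b}),\qquad x_{i,j}=\sqrt{v_i}\,g_{i,j}.$$
Thus $u_{ab}\ge\mu_1$ if $a,b$ have a common parent in $R$, and $u_{ab}=0$ otherwise. For a singly-coupled quartet, the three products are equal.

Suppose all six pairs of a quartet have common parents in $R$, but the quartet is not singly-coupled. Then it can be labeled so that $a,b\in C_i$ and $a',b'\in C_k$ for distinct $i,k\in R$. Otherwise, in each of the three splittings, both halves would have the same unique common parent, and that parent would singly couple the quartet.

Condition on all other diseases. The difference $F=u_{ab}u_{a'b'}-u_{aa'}u_{bb'}$ is multilinear in at most eight variables $x$. The monomial $x_{i,a}x_{i,b}x_{k,a'}x_{k,b'}$ has coefficient at least 1 in the first product. It does not occur in the second, where $x_{i,a}$ always comes with $x_{i,a'}$.

Change to the variables $\rho g_{i,j}$ and $\rho g_{k,j}$. They lie in $[0,1]$ and have densities at most $\rho^{-2}$, because $dg/dw\ge1$. The coefficient is now at least $p_{\min}^2$. Lemma 3 gives $\Pr(|F|<\mu_2)\le\gamma/(3m^6)$, and there are at most $m^6$ choices of round and quartet.

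Exclude these events, and the two in the proof of Theorem 1. Suppose that the actual run has so far agreed with the ideal one. Since $1+u_{ab}\le1/\bar M_{\min}$, Lemma 2 bounds the errors in the tested quantities by $O(n\Xi\eta\bar M_{\min}^{-2})$. The first estimates of $f_{i,j}$, including those for non-edges, have error $O(n\Xi\eta/(p_{\min}f_{\min}))$. For $\eta=\epsilon(\gamma p_{\min}\bar M_{\min}/m)^{O(1)}$, both are below $\min(\mu_1,\mu_2,\rho)/4$. So the next round also agrees with the ideal run, as does the decision to stop. We conclude as in Theorem 1. ∎

## 4 Conditioning of Smoothed Networks

We describe a perturbation of a disease by the vector $z=(z_0,(z_j)_{j\in C})$, where $z_0=dr$ and $z_j=r\,df_j$. For a multilinear polynomial $Q(y)=\sum_TQ_T\prod_{j\in T}y_j$, put $\|Q\|_1=\sum_T|Q_T|$ and
$$J_Qz=\sum_TQ_T\,\frac{f_Tz_0+\sum_{j\in T}f_{T\setminus j}\,z_j}{1+rf_T}.\tag{6}$$
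The differential $J_S$ of $\kappa_S(r,f)$ is $J_Q$ for $Q=\prod_{j\in S}(1-y_j)$. In particular, $|J_Sz|=O(\|z\|)$ when $|S|\le\ell$.

### 4.1 Separating One Disease from a Subspace

Consider one disease with $s$ children, and call it *small* if $s<s_*$. Let $\ell_0=s_*-20$ and $\gamma_0=100^{-s_*}/2$. We define a subfamily $\mathcal E'\subseteq\mathcal E$ and a tolerance $L$:

- For a small disease, $\mathcal E'=\{S\subseteq C:|S|\ge s-1\}$ and $L=0$.
- Otherwise, $\mathcal E'=\{S\in\mathcal E:|S|\ge\ell_0\}$ and $L=s^{12}$.

Write $Jz=(J_Sz)_{S\in\mathcal E'}$.

**Lemma 4.** *Fix $r\in[0,1/\rho]$ and a subspace $V\subseteq\mathbb R^{\mathcal E'}$ of dimension at most $L(s+1)$. With probability at least $1-\gamma_0s^{-3}$ over $f$, every $z$ satisfies $\|z\|\le s^{O(1)}\operatorname{dist}(Jz,V)$.*

*Proof.* We first construct linear combinations of the equations that vanish on $V$. We then treat bounded and large $s$ separately.

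**Test polynomials.** Let $s\ge s_*$. Let $\Phi$ be multilinear of degree at most $t_0+2$ in the variables of a set $U\subseteq C\setminus B$. For $j\in C\setminus U$, choose distinct $a,b\in B\setminus\{j\}$, let $W=C\setminus(B\cup U\cup\{j\})$, and consider
$$P_j(y)=(1-y_a)(1-y_b)\sum_{T\subseteq W,\ |T|=\ell_0}q_T\prod_{e\in T}(1-y_e).$$
Expand $Q=\Phi P_j$ or $Q=y_j\Phi P_j$ in the basis $\prod_{e\in S}(1-y_e)$. The coefficient vector $\hat Q$ is supported on $\mathcal E'$, and it satisfies $J_Qz=\langle\hat Q,Jz\rangle$ and $\|\hat Q\|_1\le2^\ell\|Q\|_1$.

Requiring $\hat Q\perp V$ for both choices imposes at most $2\dim V\le4s^{13}$ linear conditions on $q$. If $\binom{|W|}{\ell_0}>4s^{13}$, we can therefore choose a solution with $\max_T|q_T|=1$, depending only on $\Phi$ and $V$. Every $Q$ in the span of $\Phi P_j$ and $y_j\Phi P_j$ then satisfies
$$|J_Qz|\le2^\ell\|Q\|_1\operatorname{dist}(Jz,V).\tag{7}$$

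**Bounded out-degree.** Fix $s$. We claim that for almost every $f\in[0,1]^s$, $Jz\in V$ implies $z=0$. The matrices below are rational in $f$, with no poles on the cube. Injectivity at one point therefore implies injectivity almost everywhere.

If $s<s_*$, then $V=0$. At $f=0$ we have $J_Sz=z_0/(1+r)-\sum_{j\in S}z_j$, and the sets $C$ and $C\setminus\{j\}$ determine $z$.

If $s\ge s_*$, pick $e\in C\setminus B$ and take $U=\{e\}$ and $\Phi=y_e$. The test polynomials exist because
$$\binom{|W|}{\ell_0}\ge\binom{s-5}{15}\ge(s/30)^{15}>4s^{13}.$$
For $P\in\{P_j,y_jP_j\}$, the value $J_{y_eP}z$ equals Eq. 6 for $P$, with odds $rf_e$, applied to the vector
$$z_0'=f_ez_0+z_e,\qquad z_j'=f_ez_j\quad(j\ne e).$$
Regard these values, over all $j\ne e$, as a linear map of $z'$. At $f_e=0$ they are $P(f)z_0'+\nabla P(f)\cdot z'$. The combination $P=(y_j-f_j)P_j$ gives $P_j(f)z_j'$, and $P=P_j$ then gives $z_0'$. So the map is injective when $f_e=0$ and all $P_j(f)\ne0$, and hence almost everywhere. Thus, for almost every $f$, $Jz\in V$ forces $z'=0$. Using two different choices of $e$ gives $z=0$, which proves the claim.

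The function $G(r,V,f)=\min_{\|z\|=1}\operatorname{dist}(Jz,V)$ is continuous. The pair $(r,V)$ ranges over a compact set, namely an interval times finitely many Grassmannians. Along any convergent sequence of pairs, with thresholds $t\to0$, the volume of $\{f:G\le t\}$ tends to zero by the claim and dominated convergence. The convergence is therefore uniform in $(r,V)$. Since $f$ has density at most $\rho^{-s}$, some $t(s,\rho)>0$ satisfies $\Pr(G\le t)\le\gamma_0s^{-3}$. This proves the lemma for all $s$ below any threshold that depends only on $\rho$.

**Large out-degree.** Let $s$ be large in terms of $\rho$. Put $\sigma=s^{6\ell_0}$ and $k=\lceil5\log_2\sigma\rceil$. Take two disjoint subsets of $C\setminus B$ of size $\lfloor s/3\rfloor$, and carry out the following with each of them as $U$.

Scan $U$ to select three disjoint groups of children with $f_e\ge\rho/4$. The first group $T_0$ has size $t_0$. The other two have size $k$, and within each of these the values $f_e$ are at least $\rho/(8k)$ apart. At each step, the forbidden values have total length at most $\rho/2$. Each child is thus accepted with conditional probability at least $1/2$, and the selection fails with probability exponentially small in $s$.

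For each group of size $k$, define the linear form
$$\lambda(y)=\sum_e\frac{y_e}{f_e}\prod_{e'\ne e}\frac{f_{e'}}{f_{e'}-f_e}.$$
Lagrange interpolation at zero gives $\lambda(f)=1$ and $\lambda(f^t)=0$ for $2\le t\le k$, where powers are taken coordinatewise. Sorting the nodes and using their spacing,
$$\|\lambda\|_1\le\frac4\rho\Big(\frac{8k}\rho\Big)^{k-1}\sum_{t=1}^k\frac1{(t-1)!\,(k-t)!}=\frac4\rho\cdot\frac{(16k/\rho)^{k-1}}{(k-1)!}\le\Lambda^k.$$
With $\lambda_1,\lambda_2$ the two forms, take $\Phi=\lambda_1\lambda_2\prod_{e\in T_0}(y_e/f_e)$. Then $\Phi(f)=1$ and $\|\Phi\|_1=O(\Lambda^{2k})$. Both $\Phi$ and its gradient vanish at $f^2,\dots,f^k$.

The test polynomials exist since $|W|\ge s/2$, and $\|P_j\|_1\le4(2s)^{\ell_0}\le\sigma$. Condition on the failure probabilities in $U$, which fixes $P_j$. Then condition on all variables outside a set $T$ with $|q_T|=1$, and apply Lemma 3 with $t=s^{-5}$. It gives $|P_j(f)|\ge\rho^2s^{-5\ell_0}\ge1/\sigma$, except with probability $O(s^{-5})$. Over all $j$ and both sets $U$, the total probability of failure is $O(s^{-4})\le\gamma_0s^{-3}$.

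Let $Q$ be $\Phi P_j$ or $(y_j-f_j)\Phi P_j$. Every monomial $T$ of $Q$ contains $T_0$, so $rf_T\le\beta$. Expanding the denominators in Eq. 6 to $k$ terms gives
$$J_Qz=\sum_{t=1}^k(-r)^{t-1}\Big(Q(f^t)z_0+\sum_ef_e^{t-1}\,\partial_eQ(f^t)\,z_e\Big)+O\big(\|Q\|_1\beta^k\|z\|\big).$$
Only the term $t=1$ survives. Put $E=\operatorname{dist}(Jz,V)+\beta^k\|z\|$. By Eq. 7,
$$|Q(f)z_0+\nabla Q(f)\cdot z|=O(\sigma\Lambda^{2k})\,E.$$

The choice $Q=(y_j-f_j)\Phi P_j$ gives $|z_j|\le\Gamma E$, where $1\le\Gamma=O(\sigma^2\Lambda^{2k})$. This covers every child, since each lies outside one of the two sets $U$. The choice $Q=\Phi P_j$ then gives $|z_0|\le\Gamma E+\Gamma\max_j|z_j|$. Hence $\|z\|\le2\Gamma^2E$.

Finally, $2\Gamma^2\beta^k=O(\sigma^42^{-k})\le1/2$. Therefore $\|z\|\le4\Gamma^2\operatorname{dist}(Jz,V)$, and $\Gamma=s^{O(1)}$. ∎

### 4.2 Proof of Proposition 1

Write $z^k$ and $J^k_S$ for the perturbation and differential of disease $k$. Define the amplification at disease $i$ by
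$$X_i=\sup\Big\{\|z^i\|:\ \Big|\sum_{k\le i}J_S^kz^k\Big|\le1\text{ for all }S\in\mathcal E_1\cup\dots\cup\mathcal E_i\Big\}.$$
It depends only on $\theta_1,\dots,\theta_i$. Every feasible vector has $\|z^k\|\le X_k$ for $k\le i$, so $\Xi\le\max(1,\max_iX_i)/p_{\min}$.

Let $R_i$ be the set of diseases $k\ne i$ such that $C_k$ contains a member of $\mathcal E_i$. Define $R_i'\subseteq R_i$ in the same way from $\mathcal E_i'$. All these diseases precede $i$.

**Two recursions.** Almost surely all $f_{i,j}>0$. Apply Lemma 1 to an infinitesimal perturbation, both directly and through Eq. 4. This bounds $|z_0^i|$, the $|z^i_a|$ for $a\in B_i$, and the $|f_{i,j}z_0^i+z_j^i|$ for $j\in C_i\setminus B_i$, each by $O(\max_{S\in\mathcal E_i}|J_S^iz^i|)$. Therefore
$$X_i\le O(1)\Big(1+\sum_{k\in R_i}X_k\Big).\tag{8}$$
In particular, each $X_i$ is a bounded random variable.

For a better bound, condition on $\theta_1,\dots,\theta_{i-1}$. Let $T_i$ consist of the $L_i$ members of $R_i'$ with the largest $X_k$, or of all of $R_i'$ if there are fewer. Let $V$ be the span of their Jacobian columns on $\mathcal E_i'$. Each member contributes at most $s_i+1$ nonzero columns. By Lemma 4, with conditional probability at least $1-\gamma_0s_i^{-3}$,
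$$X_i\le s_i^{O(1)}\Big(1+\sum_{k\in R_i'\setminus T_i}X_k\Big).\tag{9}$$

**Fractional moments.** Let $s_i^{\omega_0}$ bound the leading factors in Eqs. 8 and 9, where $\omega_0=O(1)$. Choose a constant $\tau\in(0,1/2]$ with $s_*^{\omega_0\tau}\le2$. Then $b_i=s_i^{\omega_0\tau}$ is at most $s_i$, and is at most 2 for small diseases.

Let $\Sigma=\sum_{k\in R_i'}X_k^\tau$. Every $k\in R_i'\setminus T_i$ has $X_k^\tau\le\Sigma/(L_i+1)$. As in Stechkin's inequality, it follows that
$$\Big(\sum_{k\in R_i'\setminus T_i}X_k\Big)^\tau\le\Big(\frac{\Sigma}{L_i+1}\Big)^{1-\tau}\Sigma^\tau\le\frac{\Sigma}{\sqrt{L_i+1}}.$$
Put $Y_i=\mathbb EX_i^\tau$. Using Eq. 9 when it holds and Eq. 8 otherwise, subadditivity of $x^\tau$ gives
$$Y_i\le b_i\Big(1+\frac1{\sqrt{L_i+1}}\sum_{k\in R_i'}Y_k+\frac{\gamma_0}{s_i^3}\sum_{k\in R_i}Y_k\Big).\tag{10}$$

**Counting.** Define the weights
$$\psi(s)=\max(1,s-s_*+1),\qquad \phi(s)=100^{\min(s,s_*)}\psi(s)^2 .$$
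Note that $s/s_*\le\psi(s)\le s$ and $s^2\le\phi(s)\le100^{s_*}s^2$. Multiply Eq. 10 by $\phi(s_i)$ and sum over $i$. We show that the total coefficient of $Y_k$ on the right is at most $\frac34\phi(s_k)$.

At most $s_k^2/2$ diseases $i$ have $k\in R_i$, because each gives a different pair inside $B_i\cap C_k$. There are three contributions.

*The last sum in Eq. 10.* Here $\phi(s_i)b_i\gamma_0s_i^{-3}\le1/2$, so the total is at most $s_k^2/4\le\phi(s_k)/4$.

*Diseases that are not small, with $k\in R_i'$.* Each contributes at most $100^{s_*}s_i^3s_i^{-6}\le100^{s_*}s_*^{-3}$. If there is one, then $s_k\ge s_*-20$, so $\phi(s_k)\ge100^{s_*-20}s_k^2/s_*^2$. The total is at most $\phi(s_k)100^{20}/(2s_*)\le\phi(s_k)/4$.

*Small diseases with $k\in R_i'$.* Here $|C_i\setminus C_k|\le1$. Also $|C_k\setminus C_i|\ge2$, since $|B_k\cap C_i|\le1$. Hence $h=s_k-s_i\ge1$ and $|C_k\setminus C_i|\le h+1$.

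We use the skew Bollobás theorem (Frankl, 1982; Kalai, 1984). Suppose a sequence of pairs of sets satisfies $|F_i|\le x$, $|G_i|\le y$, $F_i\cap G_i=\emptyset$, and $F_i\cap G_{i'}\ne\emptyset$ for $i<i'$. The theorem says that its length is at most $\binom{x+y}{x}$.

For fixed $h$, take $F_i$ to be a pair in $B_i\cap C_k$, and $G_i=C_k\setminus C_i$. Definition 1 gives the intersection condition, so there are at most $\binom{h+3}2\le6h^2$ such diseases. Put $h'=\min(s_k,s_*)-s_i\ge1$. Then $h=h'+\psi(s_k)-1\le h'\psi(s_k)$, and the total contribution is at most
$$12\,\phi(s_k)\sum_{h'\ge1}h'^2\,100^{-h'}\le\phi(s_k)/4.$$

The three bounds together give $\sum_i\phi(s_i)Y_i\le4\sum_i\phi(s_i)b_i=O(m^5)$. By Markov's inequality, $\max_iX_i\le(O(m^5)/\gamma)^{1/\tau}$ with probability at least $1-\gamma$. ∎

## 5 Worst-Case Parameters

We now allow arbitrary parameters. Recall that $\alpha=1-f_{\max}$ and that $K$ is the maximal in-degree.

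### 5.1 Upper Bound

**Theorem 3.** *Suppose that a known structure has a valid schedule of depth $d$, and let $\epsilon,\delta\in(0,1)$. For a constant $A$ depending only on $p_{\max}$,*
$$N=\Big(\frac{AK}{\alpha^2}\Big)^{2d+2}\frac{\log(m/\delta)}{\alpha^2\,p_{\min}^2\,\bar M_{\min}^3\,\epsilon^2}$$
*samples suffice to estimate all parameters to within $\epsilon$ with probability $1-\delta$. The estimator uses moments of order at most three and runs in time polynomial in $N$ and $m$.*

*Proof.* Take $\rho=\min(1/2,1-p_{\max})$. Follow the schedule, using Eq. 3 on adjusted interactions. Clip $\hat w$ to $[0,1]$ and $\hat p$ to $[0,1-\rho]$. With each edge, store the estimate of the prior from the step that learned that edge. To subtract disease $k$ from $\kappa_S$, where $S\subseteq C_k$, use the prior stored with one of its edges into $S$.

By Eq. 1, $\kappa_S(r,f)$ is, up to sign, the integral over $\prod_{j\in S}[0,w_j]$ of the mixed derivative of $\log(1-p+p\prod_{j\in S}(1-t_j))$. That derivative is $p$ times a rational function whose denominator is a power of a quantity at least $\rho$. Hence $\kappa_S(r,f)=p\,h(p,w)\prod_{j\in S}w_j$, where $h$ and its gradient are $O(1)$.

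Let $\eta$ be the sampling error, and let $\eta_t$ bound the errors of the adjusted interactions at depths up to $t$. By Lemma 1, an edge $(k,j)$ learned by then, and its stored prior, have relative error at most
$$\xi_j=\frac{A_0\eta_t}{p_kw_{k,j}\alpha^2},$$
provided this is at most 1. The error in $\kappa_S(\theta_k)$ is therefore
$$O\Big(p_k\prod_{j\in S}w_{k,j}\cdot\max_{j\in S}\xi_j\Big)=O(\eta_t/\alpha^2).$$
At most $K$ diseases are subtracted from any interaction, so we may take $\eta_t=(O(K)/\alpha^2)^t\eta$.

Choose $\eta$ so that $\eta_d/(p_{\min}\alpha^3)$ is a small constant times $\epsilon/K$. Then every use of Lemma 1 is justified, and all parameters, including the leaks, have error at most $\epsilon$. Eq. 2 with $\ell=3$ gives $N$. ∎

### 5.2 Lower Bound

**Theorem 4.** *Let $d\ge1$, $n=d+1$, $0<\alpha\le1/4$ and $0<\epsilon\le1/(24n)$. There is a structure with $2n+1$ symptoms and a valid schedule of depth $d$ for which the following holds. Suppose an estimator is $\epsilon$-accurate with probability at least $3/4$ whenever $f_{\max}\le1-\alpha$, $\bar M_{\min}\ge1/5$, and all priors lie in $[1/(3n),1/n]$. Then it needs*
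$$N\ge\frac1{576\,n\,\epsilon^2}\Big(\frac{1-\alpha}\alpha\Big)^{4d+4}.$$

*Proof.* The symptoms are $a_1,b_1,\dots,a_n,b_n$ and $o$. Let $C_i=\{a_k,b_k:k\ge i\}\cup\{o\}$. Using the triplets $\{a_i,b_i,j\}$, $j\in C_i\setminus\{a_i,b_i\}$, in round $i$ gives a valid schedule of depth $d$. We construct two parameter settings that are hard to distinguish.

**The first network.** Let $\pi=1/(2n)$, $Z_i=1-i\pi$ and $p_i=1-Z_i/Z_{i-1}$. Set $w_{i,a_i}=w_{i,b_i}=\alpha$. All other edges have failure probability 0, and every $f_{0,j}=1/2$. Then $\bar M_{\min}\ge1/4$.

If $o\in T$, then $\bar M_T=f_{0,T}Z_n$. For any other nonempty $T$, let $i$ be its largest index. According to whether $T$ contains one or both of $a_i,b_i$,
$$\bar M_T/f_{0,T}=Z_{i-1}-\pi\alpha\qquad\text{or}\qquad Z_{i-1}-2\pi\alpha+\pi\alpha^2.\tag{11}$$

**The second network.** Let $\lambda=((1-\alpha)/\alpha)^2\ge9$. Set $e_n=3\epsilon\le\pi/4$, and define
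$$\frac1{e_{i-1}}=\lambda\Big(\frac1{e_i}-\frac1{\pi(1-\alpha)^2}\Big).$$
The fixed point of this affine recursion is at most $2/\pi\le1/(2e_n)$. Hence $0<e_0<\dots<e_n$ and $e_{n-t}\le2e_n\lambda^{-t}$. Put
$$Z_i'=Z_i+e_i,\qquad \pi_i'=Z_{i-1}'-Z_i',\qquad p_i'=\frac{\pi_i'}{Z_{i-1}'},\qquad w_i'=\frac{\pi\alpha^2+e_{i-1}}{\pi\alpha+e_{i-1}}\in[\alpha,1).$$
The second network has priors $p_i'$, strengths $w_i'$ on the edges from $i$ to $a_i$ and $b_i$, and $f_{0,o}'=Z_n/(2Z_n')$. All other parameters are unchanged. Since $3\pi/4\le\pi_i'\le\pi$ and $1/2\le Z_{i-1}'\le1+e_0\le9/8$, its priors lie in the required range.

The recursion is equivalent to $\pi_i'=(\pi\alpha+e_{i-1})^2/(\pi\alpha^2+e_{i-1})$. Therefore
$$\pi_i'w_i'=\pi\alpha+e_{i-1},\qquad \pi_i'w_i'^2=\pi\alpha^2+e_{i-1}.$$
Both expressions in Eq. 11 are thus unchanged when $(Z_{i-1},\pi,\alpha)$ is replaced by $(Z_{i-1}',\pi_i',w_i')$. Since $\prod_{k\le i}(1-p_k')=Z_i'/(1+e_0)$, we obtain
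$$\bar M_T'=\bar M_T/(1+e_0)\quad\text{for every nonempty }T.$$
In particular, $\bar M'_{\min}\ge1/5$.

**Comparison.** Negative moments determine the distribution. So the two laws satisfy $P'=(P+e_0\delta_{\mathbf 1})/(1+e_0)$, where $\delta_{\mathbf 1}$ is the point mass on the outcome with all symptoms present. That outcome occurs whenever disease 1 is present and the leak activates $a_1$ and $b_1$. Thus $P(\mathbf 1)\ge1/(8n)$, and
$$\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le8ne_0^2\le288\,n\,\epsilon^2\lambda^{-2n}.$$
On the other hand, $p_n-p_n'\ge\pi-\pi_n'=e_n-e_{n-1}\ge\frac79e_n>2\epsilon$. An accurate estimator therefore distinguishes the two networks with probability $3/4$. Pinsker's inequality then requires $N\cdot\mathrm{KL}(P'\|P)\ge1/2$. ∎

## 6 Discussion

We have shown that depth is an obstacle to learning noisy-or networks only for exceptional parameters. With $\alpha=1/4$, the networks of Theorem 4 need on the order of $81^d/(d\epsilon^2)$ samples. After any fixed perturbation of their failure probabilities, Theorem 1 learns them from polynomially many.

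The guarantees for smoothed networks are asymptotic. The moment order $\ell$ is a very large constant, and the exponent $\omega$ depends on $\rho$ through a compactness argument. We make no claim about practical performance. It would be useful to know whether moments of order three or four suffice, and whether the dependence on $1/\rho$ can be made polynomial.

For arbitrary parameters, Theorems 3 and 4 agree on the factor $\alpha^{-4d}$, but leave open whether the factor $K^{2d}$ is needed. Structures with no elimination order, such as fully connected networks, remain outside our results.
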